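# Global maximum principle in the control and in $z$ for mean-field forward-backward stochastic systems with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decoupled mean-field forward-backward control system with state delay, controlled diffusion and an arbitrary Borel control domain. The coefficients are deterministic, have bounded first and second derivatives in the state, and are regular in the law. We prove a maximum principle in which the Hamiltonian is minimized over the control and over an additional matrix parameter. The zero matrix gives an inequality of Peng–Hu type for every horizon, in every dimension, and without a sign condition on the measure derivative. This corrects and extends a theorem of Hao and Meng. The other matrices can move the variable $z$ independently of the control, and then give a Weierstrass condition on the generator. An example shows that the new principle is strictly stronger than the Peng–Hu inequality, and that its term quadratic in the parameter cannot be reduced by a constant factor.

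**Key words**: Stochastic control; maximum principle; mean-field forward-backward equation with delay; Weierstrass condition; Girsanov transformation

**MSC-classification**: 93E20; 60H10

## 1 Introduction

We consider the controlled system

$$
\left\{\begin{aligned}
dX(t)&=b(t,\mathbf X(t),\mathbb P_{\mathbf X(t)},v(t))\,dt+\sigma(t,\mathbf X(t),\mathbb P_{\mathbf X(t)},v(t))\,dW(t),\\
-dY(t)&=f(t,\Theta(t),\mathbb P_{\Theta(t)},v(t))\,dt-Z(t)\,dW(t),\qquad t\in[0,T],\\
X&=x_0\ \text{on }[-l,0],\qquad Y(T)=\Phi(X(T),\mathbb P_{X(T)}),
\end{aligned}\right.\tag{1.1}
$$

where

$$\mathbf X(t)=\int_{[0,l]}\lambda(dr)X(t-r),\qquad \Theta=(\mathbf X,Y,Z).$$

Here $W$ is a $d$-dimensional Brownian motion, $(X,Y,Z)$ takes values in $\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times d}$, $x_0$ is a continuous function, and $\lambda$ is a matrix-valued measure of finite variation. The control takes values in a nonempty Borel subset $U$ of a Euclidean space. Given $c\in\mathbb R^m$, we seek necessary conditions for a control $u^*$ to minimize

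$$J(v)=\mathbb E\langle c,Y(0)\rangle .$$

Hao and Meng [10] studied the case $n=m=d=c=1$, $\mathbf X(t)=(X(t),X(t-l))$, with laws of $X(t)$ and $Y(t)$ only. They assumed that $l<T\le 2l$ and that the derivative of $f$ with respect to the law of $Y$ is positive. Three lines of research meet in this problem.

First, Peng [14] treated controlled diffusions with a nonconvex domain by means of a second-order adjoint process. For recursive costs, Yong [17] and Wu [16] regarded $Z$ as a control and the terminal condition as a constraint. The idea of varying $z$ is thus present in their work, but their conditions contain undetermined parameters. Hu [11] found a fully determined condition. In it, a control value $v$ is accompanied by one value of $z$, namely $Z^*+p\,\Delta\sigma(v)$. We call such inequalities *of Peng–Hu type*.

Second, Meng, Shi, Wang and Zhang [13] obtained Peng's principle for delay equations through Volterra equations. Li [12] extended it to delayed forward-backward systems. Neither work has mean-field terms.

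Third, Buckdahn, Li and Ma [5] proved Peng's principle for general mean-field equations by showing that averages of the first variation are negligible. Buckdahn, Li, Li and Wang [4] treated mean-field forward-backward systems with quadratic generators and no delay. Guatteri, Masiero and Wessels [9] treated forward equations with distributed delay and dependence on expectations, without second derivatives in the mean-field argument.

These results raise two questions. What is the correct inequality of Peng–Hu type for (1.1)? Does optimality also restrict the generator at other values of $z$? We answer both. There are two obstacles.

(i) To move $Z$ at time $t$ independently of $u^*(t)$, one must change the way later controls react to the noise at time $t$. A general $U$ admits no small perturbations. We therefore keep the optimal strategy and feed it a shifted Brownian path. After a Girsanov transformation this variation is smooth, however irregular $u^*$ is. The device goes back to Bismut [2], and filtration-preserving shifts were used in mean-field control in [1].

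(ii) The transformation reweights all laws, and it does not commute with the delay. We control the first effect in a metric weaker than $W_1$, following the averaging idea of [5]. The second disappears when the shift is concentrated in time.

We state the result in the scalar case, for $f$ independent of the law of $Z$ and under (H3.1)–(H3.2) below. Let $(\Gamma,\kappa)$, $(p,q)$, $\pi$ and $P$ be the adjoint processes of Section 3.2. Write $\sigma$ and $f(t)$ for values along the optimal trajectory, and $\Delta b,\Delta\sigma$ for the increments caused by replacing $u^*(t)$ with $v$. Put

$$\Lambda=Z^*-\pi\sigma,\qquad A_1=q-P\sigma-\kappa\pi,\qquad A_2=-A_1\sigma-\kappa\Lambda .$$

Then, a.e. and a.s., for all $v\in U$ **and all** $a\in\mathbb R$, with $\zeta=\pi\Delta\sigma+a\Lambda$,

$$
\begin{aligned}
&p\,\Delta b+q\,\Delta\sigma+\Gamma\big[f(t,\mathbf X^*,Y^*,Z^*+\zeta,\mathbb P_{\Theta^*},v)-f(t)\big]-\kappa\zeta\\
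&\qquad+\tfrac12P(\Delta\sigma)^2+A_1a\,\Delta\sigma+\tfrac12A_2a^2\ \ge\ 0 .
\end{aligned}\tag{1.2}
$$

Wherever $\Lambda\ne0$, this is a global minimum condition in the pair $(v,z)\in U\times\mathbb R$. Theorem 5.1 gives the result in all dimensions and allows dependence on the law of $Z$.

We add three comments.

a) The case $a=0$ removes both restrictions of [10]. It also corrects that result: the shift of $z$ must use $\pi$, which differs from the adjoint process $p$ of [10]. Example 5.4 shows that [10, Theorem 5.1] is false as stated.

b) The cases $a\neq0$ give further information, even when $\sigma$ is uncontrolled. They exclude controls that no inequality of Peng–Hu type can exclude (Example 5.6).

c) We do not treat the delayed controls and delayed terminal data of [12, 13], or the quadratic generators of [4].

Section 2 fixes the notation. Section 3 formulates the problem and introduces the variational and adjoint equations. Section 4 expands the cost, and Section 5 proves the maximum principle. Section 6 treats a portfolio problem. Auxiliary proofs are in the Appendix.

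## 2 Preliminaries

### 2.1 Derivative in the Wasserstein Space

Let $\mathbb V$ be a Euclidean space. Let $\mathcal K$ be the set of $g\in C^1(\mathbb V)$ such that $g(0)=0$, $|\nabla g|\le1$ and $\nabla g$ is 1-Lipschitz. For probability measures with finite first moment, put

$$\mathbf d(\mu,\mu')=\sup_{g\in\mathcal K}\int g\,d(\mu'-\mu)\ \le\ W_1(\mu,\mu').$$

**Definition 2.1.** A function $\phi:\mathbb V\times\mathcal P_2(\mathbb V)\to\mathbb R$ is *regular* with constant $C$ if the following hold.

i) $\phi(\cdot,\mu)$ is $C^2$, with first and second derivatives bounded by $C$.

ii) There is a Borel function $\frac{\delta\phi}{\delta\mu}(\theta,\mu;\theta')$ that vanishes at $\theta'=0$, is $C^2$ in $\theta'$ with first and second derivatives bounded by $C$, and satisfies

$$\phi(\theta,\mu')-\phi(\theta,\mu)=\int_0^1\!\!\int\frac{\delta\phi}{\delta\mu}(\theta,\mu+s(\mu'-\mu);\cdot)\,d(\mu'-\mu)\,ds .$$

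iii) $\phi_\theta$ and $\partial_\mu\phi:=\nabla_{\theta'}\frac{\delta\phi}{\delta\mu}$ are $C$-Lipschitz in $\mu$ for $\mathbf d$.

A regular function is $\mathbf d$-Lipschitz by ii). Moreover,

$$
\Big|\phi(\theta',\mu')-\phi(\theta',\mu)-\int\frac{\delta\phi}{\delta\mu}(\theta,\mu;\cdot)\,d(\mu'-\mu)\Big|\le C\big(|\theta'-\theta|+W_1(\mu,\mu')\big)\mathbf d(\mu,\mu').\tag{2.1}
$$

Indeed, by iii), replacing $\theta'$ with $\theta$ costs at most $C|\theta'-\theta|\mathbf d(\mu,\mu')$. Also by iii), the integrand in ii) differs from its value at $s=0$ by a function with Lipschitz constant at most $C\mathbf d(\mu,\mu')$.

**Remark 2.2.** A function with a bounded Lipschitz Lions derivative has a linear derivative as in ii), whose gradient is the Lions derivative [6, Section 5.4.1]. It is therefore $\mathbf d$-Lipschitz. Applying this to $\phi$, $\phi_\theta$ and $\partial_\mu\phi$ shows that the $C_b^{2,1}$ coefficients of [10] are regular.

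### 2.2 Function spaces

Let $\mathbb F$ be the completed filtration generated by $W$ and an independent $\sigma$-field $\mathcal F^*$, which may be trivial. We take $\mathcal F^*$ countably generated. This loses nothing, since countably many given processes involve only a countably generated part of it.

For $\rho\ge2$, let $\mathbb S^\rho$ and $\mathbb M^\rho$ be the spaces of measurable processes with finite norms

$$\Big\|\sup_t|V(t)|\Big\|_{L^\rho}\qquad\text{and}\qquad\Big\|\Big(\int_0^T|V|^2dt\Big)^{1/2}\Big\|_{L^\rho}.$$

Put $\mathbb S=\bigcap_\rho\mathbb S^\rho$ and $\mathbb M=\bigcap_\rho\mathbb M^\rho$. An estimate "in $\mathbb S$" or "in $\mathbb M$" holds for every $\rho$. Solutions of equations are always progressive. Matrices carry the Frobenius inner product, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

For $V\in\mathbb M^\rho$ and intervals $I$ with $|I|\to0$, the Cauchy–Schwarz inequality and Fubini's theorem give

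$$
\Big\|\int_I|V|dt\Big\|_{L^\rho}=o(|I|^{1/2}),\qquad \int_0^T\big(|\lambda|\{r:t-r\in I\}\big)^2dt\le C|I|.\tag{2.2}
$$

For a bounded progressive $\mathbb R^d$-valued process $\beta$, define

$$W^\beta=W+\int_0^\cdot\beta\,dt,\qquad dL=-L\langle\beta,dW\rangle,\quad L=1\text{ on }[-l,0],\qquad \mathbb Q=L(T)\,\mathbb P .$$

Then $W^\beta$ is a $\mathbb Q$-Brownian motion and $\mathbb Q=\mathbb P$ on $\mathcal F_0$. The $\mathbb S^\rho$ norms of $L$ and $1/L$ are bounded in terms of $\|\beta\|_\infty$. By Kantorovich duality,

$$
W_1(\mathbb Q_{\vartheta'},\mathbb P_\vartheta)\le\mathbb E\big[L(T)|\vartheta'-\vartheta|+|L(T)-1|\,|\vartheta|\big].\tag{2.3}
$$

## 3 Formulation

Let $\mathcal U_{ad}$ be the set of progressive $U$-valued processes in $\mathbb S$. We assume the following throughout.

**(H3.1)** The coefficients $b,\sigma,f,\Phi$ are deterministic and Borel. Each $\phi=b,\sigma,f$ is continuous in $v$ and satisfies $|\phi(t,0,\delta_0,v)|\le C(1+|v|)$.

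**(H3.2)** All components of $b,\sigma,f,\Phi$ are regular, with a constant independent of $(t,v)$ and with jointly Borel derivatives.

We write $\theta=(x,y,z)$, where $x$ stands for $\mathbf X$. We regard $b,\sigma$ as functions of $(\theta,\mu)$ that depend only on $x$ and on the $x$-marginal of $\mu$.

Let $w\in\mathcal U_{ad}$ and let $\beta$ be bounded and progressive. The *$(w,\beta)$-system* is (1.1) with control $w$, with $W^\beta$ in place of $W$, and with all laws taken under $\mathbb Q$. The filtration is still $\mathbb F$. We denote its solution by $(X',Y',Z')$ and put $J(w,\beta)=\mathbb E\langle c,Y'(0)\rangle$. Thus $J(w,0)=J(w)$.

**Lemma 3.1.** *The $(w,\beta)$-system has a unique solution in $\mathbb S\times\mathbb S\times\mathbb M$. Suppose that $(\tilde X,\tilde Y,\tilde Z)$ lies in this space, has initial path $x_0$, and solves the system with residuals $r_b,r_\sigma,r_f,r_\Phi$ added to $b,\sigma,f,\Phi$. Then*

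$$
\begin{aligned}
&\|\tilde X-X'\|_{\mathbb S^\rho}+\|\tilde Y-Y'\|_{\mathbb S^\rho}+\|\tilde Z-Z'\|_{\mathbb M^\rho}\\
&\qquad\le C\Big\||r_\Phi|+\int_0^T(|r_b|+|r_f|)dt+\Big(\int_0^T|r_\sigma|^2dt\Big)^{1/2}\Big\|_{L^{4\rho}},
\end{aligned}\tag{3.1}
$$

*where $C$ depends on $(w,\beta)$ only through a bound on $\|\beta\|_\infty$.*

The proof is in Section 7.1. The next lemma shows that $\beta$ can be used as an extra control.

**Lemma 3.2.** *For all such $(w,\beta)$, we have $J(w,\beta)\ge\inf_{\mathcal U_{ad}}J$.*

**Proof.** First let $w$ be bounded, and let $\beta=\sum_i\beta_i1_{(t_i,t_{i+1}]}$ be a finite sum with $\beta_i$ bounded and $\mathcal F_{t_i}$-measurable. On $[t_i,t_{i+1}]$,

$$W(t)-W(t_i)=W^\beta(t)-W^\beta(t_i)-\beta_i(t-t_i).$$

By induction on $i$, $\mathcal F^*$ and $W^\beta$ generate $\mathbb F$. Hence $w(t)=\mathsf w(t,\omega,W^\beta)$ a.e., where $\mathsf w$ is a bounded $U$-valued progressive functional of the path that is $\mathcal F^*$-measurable in $\omega$.

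The control $\bar w(t)=\mathsf w(t,\omega,W)$ is admissible. On the product of $\mathcal F^*$ and the path $\sigma$-field, the law of $(\omega,W^\beta)$ under $\mathbb Q$ equals that of $(\omega,W)$ under $\mathbb P$. The Picard iterates of the two systems therefore have the same laws, and $J(w,\beta)=J(\bar w)$.

In general, choose uniformly bounded simple processes $\beta^k\to\beta$ in $dt\otimes\mathbb P$-measure. Their densities satisfy $L^k(T)\to L(T)$ in $L^2$. Let $w^k$ equal $w$ on $\{|w|\le k\}$ and a fixed point of $U$ elsewhere. The solution of the $(w,\beta)$-system solves the $(w^k,\beta^k)$-system with running residuals bounded by

$$C\big(1+|w|+|\Theta'|+\mathbb E[L(T)|\Theta'|]\big)\big(1_{\{|w|>k\}}+|\beta^k-\beta|\big)+C\,\mathbb E\big[|L^k(T)-L(T)||\Theta'|\big].$$

These tend to zero in $\mathbb M$. The terminal residual is at most $C\,\mathbb E[|L^k(T)-L(T)||X'(T)|]$. So $J(w^k,\beta^k)\to J(w,\beta)$ by (3.1). $\Box$

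From now on $u^*$ is optimal, with trajectory $(X^*,Y^*,Z^*)$. We use the notation

$$\mu_t=\mathbb P_{\Theta^*(t)},\qquad \phi(t)=\phi(t,\Theta^*(t),\mu_t,u^*(t)),\qquad \Delta\phi(t,v)=\phi(t,\Theta^*(t),\mu_t,v)-\phi(t),$$

and evaluate derivatives in the same way. For a $(w,\beta)$-system we write $\hat X=X'-X^*$, and likewise $\hat Y,\hat Z,\hat\Theta$. We put $\mu'_t=\mathbb Q_{\Theta'(t)}$ and denote the $x$-marginals of $\mu_t,\mu_t'$ by $\nu_t,\nu'_t$. For a Borel set $G\subset[0,T]$, let

$$\mathfrak d(G)=\Big(\int_G\mathbf d(\mu_t',\mu_t)^2dt\Big)^{1/2}+\mathbf d(\mathbb Q_{X'(T)},\mathbb P_{X^*(T)}).$$

A family of variations $(w,\beta)$ *has size $s$* if $\beta$ is uniformly bounded, $\hat X,\hat Y,\beta,L-1$ are $O(s)$ in $\mathbb S$, and $\hat Z$ is $O(s)$ in $\mathbb M$.

### 3.1 Variational equations

Let $\tau\in[0,T)$. Let $\mathsf x$ be an $\mathbb R^n$-valued $\mathcal F_\tau$-measurable variable with all moments, and let $\alpha$ be a bounded progressive $\mathbb R^d$-valued process. The variational equation on $[\tau,T]$ is

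$$
\left\{\begin{aligned}
d\dot X&=\big(b_x(t)\dot{\mathbf X}+\sigma(t)\alpha\big)dt+\sigma_x(t)\dot{\mathbf X}\,dW,&\dot X(\tau)&=\mathsf x,\\
-d\dot Y&=\big(f_\theta(t)\dot\Theta-Z^*\alpha\big)dt-\dot Z\,dW,&\dot Y(T)&=\Phi_x\dot X(T).
\end{aligned}\right.\tag{3.2}
$$

We also put $\ell(t)=-\int_\tau^t\langle\alpha,dW\rangle$. All these processes are set to zero before $\tau$. No derivative with respect to the law appears in (3.2). This linear system has a unique solution in $\mathbb S\times\mathbb S\times\mathbb M$, and (3.1) holds for it by the same proof.

Fix $v\in\mathcal U_{ad}$ and write $\Delta\sigma(t)=\Delta\sigma(t,v(t))$. Let $E_\varepsilon=[\tau,\tau+\varepsilon]$. We choose $\tau$ such that

$$
\frac1\varepsilon\int_{E_\varepsilon}\mathbb E|\Delta\sigma(t)-\Delta\sigma(\tau)|^\rho dt\to0\quad\text{for every }\rho.\tag{3.3}
$$

Almost every $\tau$ has this property, by Lebesgue's differentiation theorem.

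Fix bounded progressive processes $\alpha^1,\dots,\alpha^d$ on $[\tau,T]$. Let $X^j,Y^j,Z^j,\Theta^j,\ell^j$ correspond to the data $(\Delta\sigma(\tau)e_j,\alpha^j)$ in (3.2). Define

$$B(t)=\int_0^t1_{E_\varepsilon}dW,\qquad N=\frac{B(T)}{\sqrt\varepsilon},\qquad \zeta_\tau=(Y^1(\tau),\dots,Y^d(\tau))\in\mathbb R^{m\times d}.$$

We abbreviate $\sum_jV^jN^j$ to $V^\bullet N$, and define $V^\bullet B$ in the same way. Our variation is

$$
w^\varepsilon=v1_{E_\varepsilon}+u^*1_{E_\varepsilon^c},\qquad \beta^\varepsilon=\alpha^\bullet B\,1_{\{|B|\le1\}}.\tag{3.4}
$$

In $\mathbb S$ we have $B=O(\sqrt\varepsilon)$ and

$$
\beta^\varepsilon=\alpha^\bullet B+O(\varepsilon),\qquad L=1+\sqrt\varepsilon\,\ell^\bullet N+O(\varepsilon).\tag{3.5}
$$

The first estimate follows from $|B|1_{\{|B|>1\}}\le|B|^2$. For the second, the Burkholder–Davis–Gundy inequality gives first $L-1=O(\sqrt\varepsilon)$ and then $L-1=\sum_j\int B^jd\ell^j+O(\varepsilon)$. It remains to note that $B=\sqrt\varepsilon N$ after $E_\varepsilon$, while $B$ and $\ell^j$ are $O(\sqrt\varepsilon)$ on $E_\varepsilon$.

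**Lemma 3.3.** *As $\varepsilon\to0$, the following hold.*

i) *If $\Psi\in L^{3/2}(\mathcal F_T)$, then $\mathbb E[\Psi N^i]\to0$ and $\mathbb E[\Psi N^iN^j]\to\delta_{ij}\mathbb E\Psi$.*

ii) *If $\vartheta,\vartheta^1,\dots,\vartheta^d\in L^2(\mathcal F_T;\mathbb V)$, then $\varepsilon^{-1/2}\mathbf d(\mathbb Q_{\vartheta+\sqrt\varepsilon\vartheta^\bullet N},\mathbb P_\vartheta)$ tends to zero and is bounded by $C(\|\vartheta\|_{L^2}+\sum_j\|\vartheta^j\|_{L^2})$.*

**Proof.** i) The variables $N^i$ and $N^iN^j-\delta_{ij}$ are stochastic integrals over $E_\varepsilon$, and their moments do not depend on $\varepsilon$. If $\Psi\in L^2$ has martingale integrand $\psi$, its covariance with each of them is at most $C\|\psi1_{E_\varepsilon}\|_{\mathbb M^2}\to0$. The general case follows by density.

ii) The bound follows from (2.3). Put $V=\sqrt\varepsilon\vartheta^\bullet N$. For $g\in\mathcal K$,

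$$|g(\vartheta+V)-g(\vartheta)-\langle\nabla g(\vartheta),V\rangle|\le2|V|^{3/2}.$$

Together with (3.5), this gives, uniformly in $g$,

$$\mathbb E[L(T)g(\vartheta+V)-g(\vartheta)]=\sqrt\varepsilon\sum_j\mathbb E[N^j\Psi^j_g]+O(\varepsilon^{3/4}),$$

where $\Psi_g^j=\ell^j(T)g(\vartheta)+\langle\nabla g(\vartheta),\vartheta^j\rangle$. By the Arzelà–Ascoli theorem and dominated convergence, $\{\Psi^j_g:g\in\mathcal K\}$ is compact in $L^{3/2}$. The convergence in i) is therefore uniform on this set. $\Box$

**Proposition 3.4.** *The variation (3.4) has size $\sqrt\varepsilon$. Moreover,*

$$
\begin{aligned}
(\hat X,\beta^\varepsilon)&=\sqrt\varepsilon\,(X^\bullet N,\alpha^\bullet N)+o(\sqrt\varepsilon)&&\text{in }\mathbb M,\\
\hat\Theta&=\sqrt\varepsilon\,\Theta^\bullet N+(0,0,\zeta_\tau)1_{E_\varepsilon}+o(\sqrt\varepsilon)&&\text{in }\mathbb M,\\
\hat X(T)&=\sqrt\varepsilon\,X^\bullet(T)N+o(\sqrt\varepsilon)&&\text{in every }L^\rho,
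\end{aligned}\tag{3.6}
$$

*and*

$$\mathfrak d(E_\varepsilon^c)=o(\sqrt\varepsilon).\tag{3.7}$$

**Proof.** Write $\beta=\beta^\varepsilon$ and define

$$\tilde X=X^*+X^\bullet B,\qquad\tilde Y=Y^*+Y^\bullet B,\qquad\tilde Z=Z^*+Z^\bullet B+(Y^1,\dots,Y^d)1_{E_\varepsilon}.$$

This triple satisfies the size bounds and (3.6) in place of $(X',Y',Z')$. To see this, use that $B=\sqrt\varepsilon N$ after $E_\varepsilon$, that $Y^j$ is continuous on $[\tau,T]$, and that $Z^j1_{E_\varepsilon}\to0$ in $\mathbb M$. In the delayed component the error involves only those $r$ with $t-r\in E_\varepsilon$, so (2.2) applies. For the same reason,

$$\tilde\Theta-\Theta^*=\Theta^\bullet B+O(\varepsilon)\quad\text{in }\mathbb M\text{ on }E_\varepsilon^c.\tag{3.8}$$

By Lemma 3.3 ii) and dominated convergence in $t$, any triple satisfying (3.6) also satisfies (3.7). By Lemma 3.1, it now suffices to show that $(\tilde X,\tilde Y,\tilde Z)$ has residuals $o(\sqrt\varepsilon)$.

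Itô's formula gives

$$
\begin{aligned}
d\tilde X&=\big(b(t)+b_x(t)\mathbf X^\bullet B+r_1\big)dt+\tilde\sigma\,dW^\beta,\\
-d\tilde Y&=\big(f(t)+f_\theta(t)\Theta^\bullet B-r_2\big)dt-\tilde Z\,dW^\beta,
\end{aligned}
$$

where

$$
\begin{aligned}
\tilde\sigma&=\sigma(t)+\sigma_x(t)\mathbf X^\bullet B+(X^1,\dots,X^d)1_{E_\varepsilon},\\
r_1&=\sigma(t)\alpha^\bullet B-\tilde\sigma\beta+1_{E_\varepsilon}\textstyle\sum_j(\sigma_x(t)\mathbf X^j)e_j,\\
r_2&=Z^*\alpha^\bullet B-\tilde Z\beta+1_{E_\varepsilon}\textstyle\sum_jZ^je_j .
\end{aligned}
$$

By (3.5) and (2.2), $\int_0^T(|r_1|+|r_2|)dt=o(\sqrt\varepsilon)$ in every $L^\rho$.

On $E_\varepsilon^c$, for $\phi=b,\sigma,f$,

$$\big|\phi(t,\tilde\Theta,\mathbb Q_{\tilde\Theta},u^*)-\phi(t)-\phi_\theta(t)(\tilde\Theta-\Theta^*)\big|\le C|\tilde\Theta-\Theta^*|^2+C\mathbf d(\mathbb Q_{\tilde\Theta},\mu_t).$$

The square has time integral $O(\varepsilon)$. For $\phi=\sigma$ only its $x$-component occurs, which is $O(\varepsilon)$ in $\mathbb S$. With (3.8), and (3.7) for the approximating triple, the residuals on $E_\varepsilon^c$ are therefore $o(\sqrt\varepsilon)$. The same argument applies to $\Phi$.

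On $E_\varepsilon$, the drift residuals are bounded by the sum of $|r_1|+|r_2|$, a fixed process in $\mathbb M$, and a process that is $O(\sqrt\varepsilon)$ in $\mathbb M$. Their integrals are $o(\sqrt\varepsilon)$ by (2.2). The diffusion residual on $E_\varepsilon$ equals $\Delta\sigma(\tau)-\Delta\sigma(t)$ up to a term that is $O(\sqrt\varepsilon)$ in $\mathbb S$. It is $o(\sqrt\varepsilon)$ in $\mathbb M$ by (3.3). $\Box$

### 3.2 Adjoint equations

For processes $(p,q,\Gamma)$ with values in $\mathbb R^n\times\mathbb R^{n\times d}\times\mathbb R^m$, put

$$H(t,\theta,\mu,v)=\langle p(t),b(t,\theta,\mu,v)\rangle+\langle q(t),\sigma(t,\theta,\mu,v)\rangle+\langle\Gamma(t),f(t,\theta,\mu,v)\rangle .$$

The effect of the laws on the cost is carried by the deterministic functions

$$
\begin{aligned}
\varphi(t,\theta)&=\mathbb E\Big[\frac{\delta H}{\delta\mu}(t,\Theta^*(t),\mu_t,u^*(t);\theta)\Big],\\
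\varphi_T(x)&=\mathbb E\Big\langle\Gamma(T),\frac{\delta\Phi}{\delta\mu}(X^*(T),\mathbb P_{X^*(T)};x)\Big\rangle .
\end{aligned}
$$

Define

$$\mathcal H(t,\theta)=H(t,\theta,\mu_t,u^*(t))+\varphi(t,\theta),\qquad\mathcal G(x)=\langle\Gamma(T),\Phi(x,\mathbb P_{X^*(T)})\rangle+\varphi_T(x).$$

Their derivatives are evaluated at $\Theta^*(t)$ and $X^*(T)$. We set $\mathcal H_x(t)=0$ for $t>T$, and $\kappa(t)=\mathcal H_z(t)$.

The first-order adjoint system is

$$
\left\{\begin{aligned}
d\Gamma&=\mathcal H_y(t)\,dt+\kappa(t)\,dW,&\Gamma(0)&=c,\\
-dp&=\mathbb E^{\mathcal F_t}\Big[\int_{[0,l]}\lambda(dr)^\intercal\mathcal H_x(t+r)\Big]dt-q\,dW,&p(T)&=\mathcal G_x .
\end{aligned}\right.\tag{3.9}
$$

The first equation does not involve $(p,q)$. It is a linear mean-field SDE with bounded coefficients, so it has a unique solution, and $\Gamma,\kappa\in\mathbb S$.

The second is a linear anticipated mean-field BSDE. The linear part of its generator is bounded for the norm $(\mathbb E\int e^{\gamma t}|\cdot|^2dt)^{1/2}$, uniformly in $\gamma\ge0$. The contraction argument of [15] thus gives a unique solution $(p,q)\in\mathbb S^2\times\mathbb M^2$.

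Put

$$M_1(t)=|p(t)|+|q(t)|+\mathbb E(|p(t)|+|q(t)|),\qquad M_2=1+\sup_t|\Gamma(t)|.$$

Then $M_1\in\mathbb M^2$ and $M_2$ has all moments. The function $\mathcal H(t,\cdot)$ is the sum of a $C^2$ function of $x$ and a $C^2$ function of $\theta$, whose first two derivatives are bounded by $CM_1(t)$ and $CM_2$ respectively. Hence the Taylor remainder

$$\mathcal R(t,\theta)=\mathcal H(t,\Theta^*+\theta)-\mathcal H(t,\Theta^*)-\langle\mathcal H_\theta(t),\theta\rangle$$

satisfies

$$
|\mathcal R(t,\theta)-\mathcal R(t,\theta')|\le CM_1(|x|+|x'|)|x-x'|+CM_2(|\theta|+|\theta'|)|\theta-\theta'|.\tag{3.10}
$$

The quadratic form $\mathcal H_{\theta\theta}(t)[\theta]^2$ satisfies the same bound. The remainder $\mathcal R_T$ of $\mathcal G$ at $X^*(T)$ satisfies it with the $M_2$ term alone.

We define $\eta\in\mathbb M^2$ by martingale representation of a square integrable variable:

$$
\mathcal C:=\int_0^T\varphi(t,\Theta^*(t))dt+\varphi_T(X^*(T))=\mathbb E^{\mathcal F_0}\mathcal C+\int_0^T\langle\eta,dW\rangle .\tag{3.11}
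$$

Finally, solve (3.2) with $\alpha=0$ and $\mathsf x\in\mathbb R^n$. Define an $m\times n$ matrix $\pi(\tau)$ and a symmetric $n\times n$ matrix $P(\tau)$ by

$$
\pi(\tau)\mathsf x=\dot Y(\tau),\qquad
\langle P(\tau)\mathsf x,\mathsf x\rangle=\mathbb E^{\mathcal F_\tau}\Big[\mathcal G_{xx}[\dot X(T)]^2+\int_\tau^T\mathcal H_{\theta\theta}(t)[\dot\Theta(t)]^2dt\Big].\tag{3.12}
$$

By linearity these identities extend to $\mathcal F_\tau$-measurable $\mathsf x$ with all moments. The process $\pi$ is bounded, $P(\tau)$ is bounded in $L^{3/2}$, and both have progressive versions (Section 7.2). Defining the second-order adjoint process by a conditional quadratic form follows [7, 8].

## 4 Expansion of cost functional

For a $(w,\beta)$-system, write $\hat\phi(t)=\phi(t,\Theta'(t),\mu'_t,w(t))-\phi(t)$ for $\phi=b,\sigma,f,H$. Define

$$
\begin{aligned}
D(t)&=\sigma(t)^\intercal p(t)-Z^*(t)^\intercal\Gamma(t)-\eta(t),\\
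e(t)&=\mathbb E\big[L(t)\big(\hat H(t)-\langle\mathcal H_\theta(t),\hat\Theta(t)\rangle\big)-(L(t)-1)\varphi(t,\Theta^*(t))\big],\\
e_T&=\mathbb E\big[L(T)\big(\langle\Gamma(T),\hat Y(T)\rangle-\langle\mathcal G_x,\hat X(T)\rangle\big)-(L(T)-1)\varphi_T(X^*(T))\big],\\
I&=\mathbb E\int_0^T\Big\{L\langle\kappa\beta,\hat Y\rangle-L\langle q\beta,\hat X\rangle+\Big\langle\mathcal H_x(t),\int\lambda(dr)\big(L(t)-L(t-r)\big)\hat X(t-r)\Big\rangle\Big\}dt .
\end{aligned}
$$

**Lemma 4.1.** *We have*

$$
J(w,\beta)-J(u^*)=\mathbb E\int_0^TL\langle D,\beta\rangle dt+I+\int_0^Te(t)\,dt+e_T .\tag{4.1}
$$

*If the variation has size $s$ and $w=u^*$ on a Borel set $G\subset[0,T]$, then*

$$
\int_Ge(t)\,dt+e_T=\mathbb E\Big[\int_G\mathcal R(t,\hat\Theta)dt+\mathcal R_T(\hat X(T))\Big]+O\big(s^3+s\,\mathfrak d(G)\big).\tag{4.2}
$$

**Proof.** Itô's formula gives

$$
\begin{aligned}
d(L\hat X)&=L(\hat b+\sigma(t)\beta)dt+L(\hat\sigma-\hat X\beta^\intercal)dW,\\
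d(L\hat Y)&=L(-\hat f+Z^*\beta)dt+L(\hat Z-\hat Y\beta^\intercal)dW .
\end{aligned}
$$

Apply it again to $\langle p,L\hat X\rangle-\langle\Gamma,L\hat Y\rangle$. The stochastic integrals are martingales, because $(p,q)\in\mathbb S^2\times\mathbb M^2$ and the other factors have all moments. By Fubini's theorem, the drift of $p$ contributes

$$-\mathbb E\int_0^T\Big\langle\mathcal H_x(t),\int\lambda(dr)(L\hat X)(t-r)\Big\rangle dt .$$

We obtain

$$
\begin{aligned}
J(w,\beta)-J(u^*)={}&\mathbb E\big[L(T)\big(\langle\Gamma(T),\hat Y(T)\rangle-\langle\mathcal G_x,\hat X(T)\rangle\big)\big]+I\\
&+\mathbb E\int_0^TL\big\{\hat H-\langle\mathcal H_\theta,\hat\Theta\rangle+\langle\sigma^\intercal p-Z^{*\intercal}\Gamma,\beta\rangle\big\}dt .
\end{aligned}
$$

Since $L$ is a martingale, the terms with $\varphi$ and $\varphi_T$ subtracted in $\int e\,dt+e_T$ add up to

$$\mathbb E[(L(T)-1)\mathcal C]=-\mathbb E\int_0^TL\langle\eta,\beta\rangle dt .$$

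This proves (4.1).

Now let $t\in G$ and write $\mathbf d_t=\mathbf d(\mu_t',\mu_t)$. By (2.1),

$$\hat H=H(t,\Theta',\mu_t,u^*)-H(t)+K+r,\qquad K=\int\frac{\delta H}{\delta\mu}(t,\Theta^*,\mu_t,u^*;\cdot)\,d(\mu_t'-\mu_t),$$

where $|K|\le C(M_1+M_2)\mathbf d_t$ and

$$|r|\le C\mathbf d_t\big\{M_1\big(|\hat{\mathbf X}|+W_1(\nu'_t,\nu_t)\big)+M_2\big(|\hat\Theta|+W_1(\mu'_t,\mu_t)\big)\big\}.$$

By the definition of $\varphi$, we have $\mathbb EK=\mathbb E[L\varphi(t,\Theta')-\varphi(t,\Theta^*)]$. Therefore

$$e(t)=\mathbb E\big[L\mathcal R(t,\hat\Theta)+(L-1)K+Lr\big].$$

By (2.3) and Hölder's inequality, the last two terms contribute at most

$$C\mathbf d_t\big(s\|M_1(t)\|_{L^2}+s+s\|\Theta^*(t)\|_{L^2}+\|\hat\Theta(t)\|_{L^2}\big).$$

The integral of this bound over $G$ is $O(s\,\mathfrak d(G))$. By (3.10), replacing $L\mathcal R$ with $\mathcal R$ costs $O(s^3)$. The same computation with $\Phi$ treats $e_T$. $\Box$

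**Proposition 4.2.** *We have $D=0$, $dt\otimes\mathbb P$-a.e.*

**Proof.** Take $w=u^*$ and $\beta=s\alpha$, with $\alpha$ bounded and progressive and $s\downarrow0$. By (2.3), the optimal triple solves the $(w,\beta)$-system with residuals $O(s)$. So the variation has size $s$, and $\mathfrak d([0,T])=O(s)$. Lemmas 3.2 and 4.1 give

$$0\le s\,\mathbb E\int_0^T\langle D,\alpha\rangle dt+O(s^2).$$

Choosing $\alpha=-D/(1+|D|)$ proves the claim. $\Box$

For $\zeta\in L^2(\mathcal F_T;\mathbb R^{m\times d})$, put $\Theta^\zeta(t)=\Theta^*(t)+(0,0,\zeta)$ and

$$F(t,\zeta)=\mathbb E\big[H(t,\Theta^\zeta(t),\mathbb P_{\Theta^\zeta(t)},v(t))-H(t)-\langle\kappa(t),\zeta\rangle\big].$$

This function is integrable in $t$, and Lipschitz in $\zeta$ uniformly in $t$. Since $L^2(\mathcal F_T)$ is separable, almost every $\tau$ is a Lebesgue point of $F(\cdot,\zeta)$ for all $\zeta$ at once.

For the solution of (3.2), put

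$$
\begin{aligned}
\mathcal Q(\tau,\mathsf x,\alpha)={}&\frac12\mathbb E\Big[\mathcal G_{xx}[\dot X(T)]^2+\int_\tau^T\mathcal H_{\theta\theta}[\dot\Theta]^2dt\Big]\\
&+\mathbb E\int_\tau^T\big\{\langle\kappa\alpha,\dot Y\rangle-\langle q\alpha,\dot X\rangle\big\}dt\\
&+\mathbb E\int_\tau^T\Big\langle\mathcal H_x(t),\int\lambda(dr)\big(\ell(t)-\ell(t-r)\big)\dot X(t-r)\Big\rangle dt .
\end{aligned}\tag{4.3}
$$

**Theorem 4.3.** *Assume (H3.1)–(H3.2), let $u^*$ be optimal, and let $v\in\mathcal U_{ad}$. For almost every $\tau$, and for all bounded progressive $\alpha^1,\dots,\alpha^d$,*

$$
0\le\lim_{\varepsilon\to0}\frac{J(w^\varepsilon,\beta^\varepsilon)-J(u^*)}{\varepsilon}=F(\tau,\zeta_\tau)+\sum_{j=1}^d\mathcal Q(\tau,\Delta\sigma(\tau)e_j,\alpha^j).\tag{4.4}
$$

**Proof.** Take a common Lebesgue point $\tau$ as above that also satisfies (3.3). The sign follows from Lemma 3.2. The first term of (4.1) vanishes by Proposition 4.2. We compute the others in three steps.

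**Step 1: the spike interval.** Write $\Theta^\zeta$ for $\Theta^{\zeta_\tau}$. For $t\in E_\varepsilon$, the Lipschitz and growth bounds give

$$
\begin{aligned}
|e(t)-F(t,\zeta_\tau)|\le C\,\mathbb E\Big[&LM_1\big(|\hat{\mathbf X}|+W_1(\nu'_t,\nu_t)\big)+|L-1|\,M_3V(t)\\
&+LM_2\big(|\Theta'-\Theta^\zeta|+W_1(\mu_t',\mathbb P_{\Theta^\zeta})\big)\Big],
\end{aligned}
$$

where

$$M_3=M_2\big(1+\sup|v|+\sup|u^*|+\sup|X^*|\big),\qquad V=1+M_1+|\Theta^*|+\mathbb E|\Theta^*|+|\zeta_\tau|.$$

Here $M_3$ has all moments and $V\in\mathbb M^2$. By (2.2), the first line has integral $O(\sqrt\varepsilon)\,o(\sqrt\varepsilon)$ over $E_\varepsilon$. By (3.6), $(\Theta'-\Theta^\zeta)1_{E_\varepsilon}=o(\sqrt\varepsilon)$ in $\mathbb M$. With (2.3) and (2.2), the second line also has integral $o(\varepsilon)$. Hence

$$\int_{E_\varepsilon}e(t)\,dt=\varepsilon F(\tau,\zeta_\tau)+o(\varepsilon).$$

**Step 2: the Taylor remainders.** Apply (4.2) with $G=E_\varepsilon^c$. Its error is $o(\varepsilon)$ by (3.7). By (3.6) and (3.10), we may replace $\hat\Theta$ with $\sqrt\varepsilon\,\Theta^\bullet N$ at a cost $o(\varepsilon)$. In the $M_1$ term of (3.10), we estimate $|x|+|x'|$ in $\mathbb S$ and $|x-x'|$ in $\mathbb M$.

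Put $\Sigma=\sum_j(M_1|\mathbf X^j|^2+M_2|\Theta^j|^2)$, so that $\int_0^T\Sigma\,dt\in L^{3/2}$. The quantities

$$\varepsilon^{-1}\mathcal R(t,\sqrt\varepsilon\,\Theta^\bullet N)\qquad\text{and}\qquad\tfrac12\mathcal H_{\theta\theta}[\Theta^\bullet N]^2$$

are both bounded by $C|N|^2\Sigma$. Thus the integral may be extended from $G$ to $[0,T]$.

On $\{|N|\le k\}$, their difference tends to zero in $L^1(dt\otimes\mathbb P)$, by Taylor's formula and dominated convergence. On $\{|N|>k\}$, its norm is small for large $k$, uniformly in $\varepsilon$, by Hölder's inequality. The terminal term is treated in the same way.

Lemma 3.3 i) now shows that $\varepsilon^{-1}(\int_Ge\,dt+e_T)$ converges to the first line of (4.3), summed over $j$.

**Step 3: the term $I$.** Each integrand of $I$ contains one of $\kappa,q,\mathcal H_x\in\mathbb M^2$ and two factors that are $O(\sqrt\varepsilon)$ in $\mathbb S$. Replace these two factors, one at a time, by their expansions (3.5) and (3.6). Replace the remaining factor $L$ by $1$. The total error is $o(\varepsilon)$.

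What is left has the form $\varepsilon\sum_{i,j}\mathbb E[\Psi_{ij}N^iN^j]$ with $\Psi_{ij}\in L^{3/2}$ independent of $\varepsilon$. By Lemma 3.3 i), $I/\varepsilon$ converges to the last two lines of (4.3), summed over $j$. $\Box$

## 5 Stochastic maximum principle

*Hamiltonian function.* For $v\in U$ and $a\in\mathbb R^{d\times d}$, put

$$
\xi=\Delta\sigma(t,v)-\sigma(t)a,\qquad\zeta=\pi(t)\xi+Z^*(t)a,\tag{5.1}
$$

and define

$$
\begin{aligned}
\mathbb H(t,v,a,\mu)={}&H(t,\mathbf X^*,Y^*,Z^*+\zeta,\mu,v)-\langle\kappa,\zeta\rangle+\tfrac12\langle P\xi,\xi\rangle\\
&+\big\langle qa,\ \xi+\tfrac12\sigma a\big\rangle-\big\langle\kappa a,\ \pi\xi+\tfrac12Z^*a\big\rangle .
\end{aligned}\tag{5.2}
$$

All processes are evaluated at time $t$. Note that $\mathbb H(t,u^*(t),0,\mu_t)=H(t)$.

**Theorem 5.1.** *Assume (H3.1)–(H3.2), let $T,l>0$ be arbitrary, and let $u^*$ be optimal. Define the adjoint processes by (3.9), (3.11) and (3.12). Then the following hold.*

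i) *$\sigma(t)^\intercal p(t)=Z^*(t)^\intercal\Gamma(t)+\eta(t)$, a.e., a.s.*

ii) *For every $v\in\mathcal U_{ad}$ and every bounded progressive $\mathbb R^{d\times d}$-valued process $a$, with $\zeta(t)$ given by (5.1),*

$$
\mathbb E\,\mathbb H\big(t,v(t),a(t),\mathbb P_{(\mathbf X^*(t),Y^*(t),Z^*(t)+\zeta(t))}\big)\ge\mathbb E\,\mathbb H(t,u^*(t),0,\mu_t)\quad\text{for a.e. }t.\tag{5.3}
$$

iii) *If $f$ depends on the law only through its $(x,y)$-marginal, then, a.e., a.s.,*

$$
\mathbb H(t,u^*(t),0,\mu_t)=\min_{v\in U,\ a\in\mathbb R^{d\times d}}\mathbb H(t,v,a,\mu_t).\tag{5.4}
$$

**Proof.** Part i) is Proposition 4.2.

For ii), suppose first that $\sigma a$, $Z^*a$, $qa$ and $\kappa a$ are bounded. Choose $\tau$ as in Theorem 4.3 such that these four processes also satisfy (3.3). For $0<h<T-\tau$, let $I_h=[\tau,\tau+h]$ and put

$$\alpha^j(t)=-\frac1h1_{I_h}(t)\,a(t)e_j,\qquad\omega_h(t)=\Big(1-\frac{t-\tau}h\Big)1_{I_h}(t).$$

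We let $h\to0$ in (4.4).

Let $(\bar X^j,\bar Y^j,\bar Z^j)$ solve (3.2) with data $(\xi(\tau)e_j,0)$. Consider the triple

$$
\big(\bar X^j+\omega_h\,(\sigma a)(\tau)e_j,\ \ \bar Y^j+\omega_h\,(Z^*a)(\tau)e_j,\ \ \bar Z^j\big).\tag{5.5}
$$

Its first component equals $\Delta\sigma(\tau)e_j$ at time $\tau$. It solves the equation of $(X^j,Y^j,Z^j)$ up to two kinds of residuals.

- There are drift terms bounded by
$$h^{-1}1_{I_h}\big(|(\sigma a)(t)-(\sigma a)(\tau)|+|(Z^*a)(t)-(Z^*a)(\tau)|\big).$$
Their time integrals tend to zero in every $L^\rho$, by the choice of $\tau$.
- There are terms bounded by $C(1_{I_h}(t)+|\lambda|\{r:t-r\in I_h\})$. They tend to zero in $\mathbb M$, by (2.2).

Hence $(X^j,Y^j,Z^j)$ differs from (5.5) by $o(1)$ in $\mathbb S\times\mathbb S\times\mathbb M$. In particular $\zeta_\tau\to\zeta(\tau)$ in $L^2$, so $F(\tau,\zeta_\tau)\to F(\tau,\zeta(\tau))$.

It also follows that $\Theta^j\to\bar\Theta^j$ in $\mathbb M$, that $X^j(T)\to\bar X^j(T)$ in every $L^\rho$, and that $X^j$ stays bounded in $\mathbb S$. By (3.10) and (3.12), the first line of (4.3), summed over $j$, converges to $\frac12\mathbb E\langle P\xi,\xi\rangle(\tau)$.

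The average of $\omega_h$ over $I_h$ is $\frac12$, and $\bar X^j,\bar Y^j$ are continuous on $[\tau,T]$. So the second line of (4.3), summed over $j$, converges to

$$\mathbb E\Big[\big\langle qa,\xi+\tfrac12\sigma a\big\rangle-\big\langle\kappa a,\pi\xi+\tfrac12Z^*a\big\rangle\Big](\tau).$$

In the third line, $X^j(t-r)=0$ if $t-r<\tau$, and $\ell^j(t)=\ell^j(t-r)$ if $t-r>\tau+h$. Moreover, $\ell^j=O(h^{-1/2})$ in $\mathbb S$. This line is therefore bounded by

$$Ch^{-1/2}\int|\lambda|(dr)\,\Big\|\int_{I_h+r}|\mathcal H_x|dt\Big\|_{L^2}\le C\sup_r\Big(\mathbb E\int_{I_h+r}|\mathcal H_x|^2dt\Big)^{1/2}\to0 .$$

This proves (5.3) at $\tau$.

For a general bounded $a$, apply the result to $a1_{\{|\sigma|+|Z^*|+|q|+|\kappa|\le k\}}$ and let $k\to\infty$. At almost every $t$, both $Z^*(t)$ and $q(t)$ lie in $L^2$. The limit then follows from dominated convergence and the Lipschitz continuity of $F(t,\cdot)$.

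For iii), the law in (5.3) may be replaced by $\mu_t$. Fix $(v,a)\in U\times\mathbb R^{d\times d}$, and let $A$ be the progressive set on which $\mathbb H(t,v,a,\mu_t)<H(t)$. Applying ii) to $v1_A+u^*1_{A^c}$ and $a1_A$ shows that $A$ is null. A countable dense set of pairs and continuity in $(v,a)$ give (5.4). $\Box$

**Corollary 5.2.** *Under the assumptions of Theorem 5.1 iii), let $n=m=d=1$. Then (1.2) holds and $A_2\ge0$, a.e., a.s. On $\{\Lambda\ne0\}$, the pair $(u^*(t),Z^*(t))$ minimizes*

$$(v,z)\longmapsto\mathbb H\Big(t,\ v,\ \frac{z-Z^*(t)-\pi(t)\Delta\sigma(t,v)}{\Lambda(t)},\ \mu_t\Big)$$

*over $U\times\mathbb R$. In particular, on that set the following Weierstrass condition holds for all $z\in\mathbb R$:*

$$
\Gamma\big[f(t,\mathbf X^*,Y^*,z,\mu_t,u^*)-f(t)-f_z(t)(z-Z^*)\big]\ge-\frac{A_2}{2\Lambda^2}(z-Z^*)^2 .\tag{5.6}
$$

**Proof.** Substituting (5.1) into (5.2) gives (1.2). Since $f$ is Lipschitz in $z$, letting $a\to\infty$ gives $A_2\ge0$. The remaining statements follow by solving $Z^*+\zeta=z$ for $a$ and using $\kappa=\Gamma f_z$. $\Box$

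**Remark 5.3.** Suppose that no coefficient depends on the law. Then $\eta=0$, and Itô's formula for $\langle p,\dot X\rangle-\langle\Gamma,\dot Y\rangle$ gives $p=\pi^\intercal\Gamma$. If also $m=c=1$, then $\Gamma>0$, and Theorem 5.1 i) becomes $Z^*=\pi\sigma$, a relation familiar from dynamic programming. In that case $\zeta=\pi\Delta\sigma$ for every $a$, which is Hu's shift. For a scalar backward equation, the freedom to move $z$ is therefore a mean-field effect.

Under the sign condition of [10], $\Gamma$ is positive, as shown there. Dividing (1.2) with $a=0$ by $\Gamma$ then gives an inequality of the shape stated in [10], with coefficients $p/\Gamma$, $(q-\pi\kappa)/\Gamma$ and $P/\Gamma$, but with the shift $\pi\Delta\sigma$. The first example shows that a correction is needed. All three examples are scalar, with $c=1$ and $x_0=0$, and $x$ denotes the current state.

**Example 5.4.** Let $U=\{0,1\}$, $b=0$, $\sigma=v$, $\Phi=\int x'\,d\nu$ and $f=\int y'\,d\mu-z$. The derivative of $f$ with respect to the law of $Y$ equals $1$. Every control gives $Y=Z=0$, so $u^*=0$ is optimal.

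The adjoint equations of [10] have the solution $p(t)=e^{T-t}$, $q=P=P_1=0$. At $v=1$, the conclusion of [10, Theorem 5.1] reads $-e^{T-t}\ge0$, which is false. In our notation $\pi=0$, and (1.2) holds with equality.

**Example 5.5.** Without the sign condition, the weight $\Gamma$ cannot be omitted. Let $U=\{-1,1\}$, $b=\sigma=\Phi=0$ and $f=v+z-k\int y'\,d\mu$ with $k>0$. Writing $\mathcal E(t)=e^{W(t)-t/2}$, we have

$$\Gamma(t)=\mathcal E(t)\Big(1-k\int_0^te^{-ks}\mathcal E(s)^{-1}ds\Big),\qquad J(v)=\mathbb E\int_0^T\Gamma v\,dt .$$

For every $t>0$, the event $\{\Gamma(t)<0\}$ has positive probability. On it the optimal control $-\operatorname{sgn}\Gamma$ maximizes $f$.

**Example 5.6.** Let $g(t,\zeta)$ be continuous, with three bounded derivatives in $\zeta$ and with $g(t,0)=g_\zeta(t,0)=0$. For $\delta>0$, take $U=\mathbb R$ and

$$
\begin{gathered}
b=\sin(v+x),\qquad\sigma=1,\qquad\Phi=x-\int x'\,d\nu,\\
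f=\int y'\,d\mu+\delta e^{-t}\Big[\tfrac12e^{-t}\sin^2(v+x)+g(t,z-1)\Big].
\end{gathered}
$$

These coefficients belong to the class of [10] and satisfy its sign condition. The candidate $u^*=-W$ gives $X^*=Y^*=W$, $Z^*=1$ and $J(u^*)=0$. From (3.9) and (3.12),

$$\Gamma=e^t,\qquad\kappa=p=q=0,\qquad\pi=e^{T-t},\qquad P=\delta e^{-2t}(e^T-e^t).$$

Thus $\Lambda=1-e^{T-t}\ne0$ for $t<T$, and $A_2=P$.

The inequality with $a=0$ holds for every $g$. By contrast, (1.2) for all $a$ is equivalent to

$$
g(t,\zeta)\ge-\tfrac12R(t)\zeta^2\quad\text{for all }t<T,\ \zeta\in\mathbb R,\qquad R(t)=(e^T-e^t)^{-1}.\tag{5.7}
$$

Choose $g$ that vanishes near $\zeta=0$ and violates (5.7). Theorem 5.1 shows that $u^*$ is not optimal. Near $z=1$, however, the coefficients coincide with those for $g=0$, for which $u^*$ is optimal. Hence no necessary condition that uses $f$ and its derivatives only at $z=Z^*+\pi\Delta\sigma=1$ can exclude $u^*$.

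The constant in (5.7) is sharp. If $g\ge-\frac\gamma2R\zeta^2$ for some $\gamma\in(0,1)$, then $u^*$ is globally optimal for all small $\delta$ (Section 7.3). Taking $g=-\frac\gamma2R(t\wedge\frac T2)\sin^2\zeta$ with $\gamma$ close to $1$ shows that (1.2) becomes false if $A_2$ is multiplied by any constant smaller than $1$.

Finally, replace $g(t,z-1)$ with $g(t,\int z'\,d\mu-1)$. Then (5.3) with deterministic $a$ again gives (5.7), although $g$ disappears when the coefficients are linearized in the law.

## 6 Application to Finance

An investor holds the amount $v(t)\in U\subset\mathbb R$ in a risky asset. The set $U$ may consist of finitely many permitted positions. As in the model of [10], the wealth has a delayed component:

$$dX(t)=\big(r_0X(t)+r_1X(t-l)+\varrho v(t)\big)dt+\varsigma v(t)\,dW(t),$$

where $r_0,r_1,\varrho,\varsigma$ are constants. The loss is measured against a fraction $k$ of the average wealth and is evaluated recursively:

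$$-dY(t)=f(t,Z(t),v(t))\,dt-Z(t)\,dW(t),\qquad Y(T)=k\,\mathbb EX(T)-X(T).$$

The generator $f$ satisfies (H3.1)–(H3.2) and need not be convex. The investor minimizes $\mathbb EY(0)$.

Let $\chi$ solve $\chi'(t)=r_0\chi(t)+r_1\chi(t-l)$, with $\chi(0)=1$ and $\chi=0$ on $(-\infty,0)$. Along an optimal control, $\Gamma$ is the stochastic exponential of $\int f_z\,dW$, and $\kappa=\Gamma f_z$. Substitution in (3.9) and (3.12) gives

$$\pi(t)=-\chi(T-t),\qquad p=(\Gamma-k)\pi,\qquad q=\kappa\pi,\qquad P=0 .$$

Hence $A_1=0$ and $A_2=-\kappa\Lambda$, where $\Lambda=Z^*-\pi\varsigma u^*$. The process $\Lambda$ is the part of the exposure $Z^*$ that does not come from the current position.

Put $s=1+a$ in (1.2) and divide by $\Gamma>0$. We find that, a.e. and a.s., the pair $(u^*(t),1)$ minimizes

$$(v,s)\longmapsto\Big(1-\frac k{\Gamma(t)}\Big)\pi(t)\varrho v+f\big(t,\pi(t)\varsigma v+s\Lambda(t),v\big)-\frac{s^2}2f_z(t)\Lambda(t)$$

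over $U\times\mathbb R$. The inequality of Peng–Hu type is the restriction to $s=1$. Letting $s\to\infty$ gives the further test

$$f_z(t)\,\big(Z^*(t)-\pi(t)\varsigma u^*(t)\big)\le0 .$$

When $k=0$, Remark 5.3 gives $\Lambda=0$. The additional conditions thus arise from the comparison with the average wealth.

## 7 Appendix

### 7.1 The proof of Lemma 3.1

The martingale representation property is preserved by an equivalent change of measure. So $W^\beta$ has this property in $\mathbb F$ under $\mathbb Q$, and we work under $\mathbb Q$.

The coefficients are Lipschitz in the state and $\mathbf d$-Lipschitz in the law. In addition,

$$\mathbf d(\mathbb Q_\vartheta,\mathbb Q_{\vartheta'})\le\mathbb E^{\mathbb Q}|\vartheta-\vartheta'|,\qquad|\mathbf X(t)|\le C\sup_{s\le t}|X(s)|.$$

Picard iteration therefore solves first the forward and then the backward equation in $L^2(\mathbb Q)$. Itô's formula and Gronwall's lemma give the stability estimate with $L^2(\mathbb Q)$ norms on both sides.

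That estimate bounds the differences of the laws in $L^2(dt)$ and at time $T$. We can then treat the laws as given deterministic data. The classical $L^\rho$ estimates for Lipschitz SDEs and BSDEs [3] give all moments, and the stability estimate with $L^{2\rho}(\mathbb Q)$ norms on both sides. Finally, the Cauchy–Schwarz inequality gives

$$\|\cdot\|_{L^\rho(\mathbb P)}\le C\|\cdot\|_{L^{2\rho}(\mathbb Q)}\le C'\|\cdot\|_{L^{4\rho}(\mathbb P)},$$

which proves (3.1). $\Box$

### 7.2 The processes $\pi$ and $P$

Take $\alpha=0$ in (3.2). The $L^2$ estimate with initial value $\mathsf x1_A$, $A\in\mathcal F_\tau$, gives

$$\mathbb E[1_A|\pi(\tau)\mathsf x|^2]\le C|\mathsf x|^2\,\mathbb P(A).$$

So $\pi$ is bounded. The $L^{3/2}$ bound for $P(\tau)$ follows from (3.10) and Hölder's inequality.

Let $\tau'\downarrow\tau$, and compare the solutions started from $\mathsf x$ at $\tau$ and at $\tau'$. Write $\dot X$ for the forward component of the first. On $[\tau',T]$, their difference solves (3.2) with initial value $\dot X(\tau')-\mathsf x$ and with residuals bounded by

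$$C\sup|\dot X|\cdot|\lambda|\{r:t-r\in[\tau,\tau')\}.$$

The initial value tends to zero by continuity, and the residuals by (2.2). Since $\mathbb F$ is right-continuous, $\pi$ and $P$ are right-continuous as maps into $L^1$. They therefore have jointly measurable versions. Being adapted, they have progressive versions. $\Box$

### 7.3 The optimality claim in Example 5.6

For an admissible control $v$, put

$$w=\sin(v+X),\qquad\zeta=Z-1,\qquad\psi=w+\delta e^{-t}\big[\tfrac12e^{-t}w^2+g(t,\zeta)\big].$$

Since $\mathbb EY(T)=0$, differentiating $e^t\,\mathbb EY(t)$ gives

$$
J(v)=\delta\,\mathbb E\int_0^T\big[\tfrac12e^{-t}w^2+g(t,\zeta)\big]dt.\tag{7.1}
$$

In particular, $u^*$ is optimal when $g=0$.

The two state equations show that $\int_0^T\psi\,dt-\int_0^T\zeta\,dW$ is $\mathcal F_0$-measurable. Write

$$\psi(s)=\mathbb E^{\mathcal F_0}\psi(s)+\int_0^s\psi(s,t)\,dW(t).$$

The stochastic Fubini theorem gives $\zeta(t)=\int_t^T\psi(s,t)\,ds$. By the Cauchy–Schwarz inequality,

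$$R(t)\zeta(t)^2\le\int_t^Te^{-s}\psi(s,t)^2ds .$$

Put $S_1=\|\sqrt R\,\zeta\|_{\mathbb M^2}$ and $S_2=\|e^{-t/2}w\|_{\mathbb M^2}$. We have $|\psi-w|\le C\delta(|w|+|\zeta|)$ and $R\ge e^{-T}$. Integrating the last display therefore gives $S_1<\infty$ and

$$S_1\le\|e^{-t/2}\psi\|_{\mathbb M^2}\le S_2+C\delta(S_1+S_2),$$

where $C$ does not depend on $v$ or $\delta$. Hence $\gamma S_1^2\le S_2^2$ for all small $\delta$. If $g\ge-\frac\gamma2R\zeta^2$, then (7.1) yields

$$J(v)\ge\tfrac\delta2\big(S_2^2-\gamma S_1^2\big)\ge0=J(u^*).\qquad\Box$$
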